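# The Exact Sample Complexity of Privacy-preserving PCA on Random Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—A basic question about private principal component analysis is how many individuals it needs. Known answers concern one particular algorithm or hold up to unspecified factors, and the analysis in [1] leaves the case of random data open. We determine the asymptotically exact answer, over all ε-differentially private algorithms, for sub-Gaussian data and a growing number of components. We show that n private samples are worth as much as knowing the covariance matrix and choosing the best of $e^{\epsilon n}$ random subspaces. One algorithm, which is not told the spectrum, attains this limit for every covariance matrix whose eigenvalues are sufficiently spread. The sample complexity is 1/ε times the Legendre transform of the log-normalizer of the matrix Bingham distribution, and it has a closed form at high accuracy. For recovering the principal subspace, it does not depend on the spectrum at all. In the Gaussian spiked model we find the necessary and sufficient condition for this law.**

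## I. Introduction

Principal Component Analysis (PCA) summarizes $d$-dimensional data by a $k$-dimensional subspace. When the data describe people, the subspace should be released under a guarantee such as ε-differential privacy [2]. The guarantee is paid for in sample size, so one would like to know the smallest sample that suffices and how it depends on $d$, $k$ and the eigenvalues.

The algorithm of [3] applies the exponential mechanism [4] and draws the subspace from a matrix Bingham distribution. It was shown in [3] to be nearly optimal for $k=1$ and worst-case data, and guarantees for larger $k$ appear in [5], [6]. The authors of [1] approximated its sample complexity for arbitrary $k$ when all eigenvalues are close, and asked for a statistical guarantee for random data matrices. Sharp asymptotics for the same algorithm with fixed $k$ were obtained in [7]. For random data, rates that are optimal up to logarithmic factors are known under ε-privacy for $k=1$ [8], and under the weaker $(\epsilon,\delta)$-privacy in [9]–[11]. General characterizations of pure privacy by representations and covers [12], [13], as well as recent efficient constructions [14], lose at least constant factors. To our knowledge, the exact performance of the best ε-private PCA algorithm on random data was not known.

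In this paper, we take up the question of [1] and answer it for the best algorithm. Suppose that the acceptable subspaces form a fraction $e^{-I}$ of all subspaces. The packing argument [15] shows that about $I/\epsilon$ samples are necessary. This argument ignores sampling noise and the strength of the signal, yet we prove that it is asymptotically exact. Firstly, we give a general selection algorithm that attains the packing bound whenever small batches of the data agree with each other. Secondly, we compute $I$ using random matrix theory. Finally, we show that the batches do agree when the number of components is large.

The key step is to remove the factor of two that the exponential mechanism pays for its normalization constant. We design a score whose high values occupy a small volume on every data set, and we spend the privacy budget only on score values that carry negligible probability. The score borrows from subsample-and-aggregate [16] and from inverse sensitivity mechanisms [8], [17], [18]. Our results are information-theoretic: the algorithm is not computationally efficient.

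## II. Privacy-preserving PCA on Random Data

Let $\mathcal G$ be the set of rank-$k$ orthogonal projectors on $\mathbb R^d$, with uniform probability measure $\mu$. Here $1\le k<d$, and we put
$$m=\min(k,d-k),\qquad N=k(d-k).$$
A prime denotes transposition, $\|\cdot\|$ is the operator norm, and logarithms are natural.

An algorithm maps a data matrix $\mathbf X\in\mathbb R^{d\times n}$ to a random $\widehat{\mathbf P}\in\mathcal G$. It is *ε-private* if replacing one column of $\mathbf X$ changes the probability of any event by a factor of at most $e^\epsilon$. We require this for all data matrices, with no bound on the columns.

Accuracy is measured on independent columns
$$\mathbf x_i=\mathbf V\boldsymbol\Lambda^{1/2}\mathbf z_i,\qquad \boldsymbol\Sigma=\mathbf V\boldsymbol\Lambda\mathbf V'.\tag{1}$$
Here $\mathbf V$ is an unknown orthogonal matrix, and $\boldsymbol\Lambda$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_d\ge0$, not all equal. The entries of $\mathbf z_i$ are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one. When $\lambda_k>\lambda_{k+1}$, we write $\mathbf P_k$ for the top-$k$ projector of $\boldsymbol\Sigma$.

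For a symmetric matrix $\mathbf M$, let $\phi_{\rm U}$ and $\phi_{\rm L}$ be the sums of its $k$ largest and $k$ smallest eigenvalues, and let $w=\phi_{\rm U}-\phi_{\rm L}$. As in [1], the quality of a subspace is
$$u_{\mathbf M}(\mathbf P)=\frac{\operatorname{tr}(\mathbf{MP})-\phi_{\rm L}}{w}\in[0,1],\tag{2}$$
with $u_{\mathbf M}=1$ if $w=0$. We treat two criteria.

- The choice $\mathbf M=\boldsymbol\Sigma$ measures captured variance.
- The choice $\mathbf M=\mathbf P_k$ measures subspace recovery. Then $1-u_{\mathbf M}(\mathbf P)$ is the mean squared sine of the $m$ principal angles between $\mathbf P$ and $\mathbf P_k$.

An algorithm is *$(\tau,\eta)$-close* if $\mathbb P(u_{\mathbf M}(\widehat{\mathbf P})\ge\tau)\ge1-\eta$ for every $\mathbf V$. The *sample complexity* $n_{\mathbf M}(\tau,\eta)$ is the least $n$ for which some ε-private algorithm, which may know $\boldsymbol\Lambda$, is $(\tau,\eta)$-close.

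Our results are expressed through the volume of the level sets,
$$I_{\mathbf M}(\tau)=-\log\mu\{u_{\mathbf M}\ge\tau\},\tag{3}$$
and the normalization constant of the matrix Bingham distribution,
$${}_1F_1\!\left(\tfrac k2,\tfrac d2,\mathbf M\right)=\int_{\mathcal G}e^{\operatorname{tr}(\mathbf{MP})}\,d\mu(\mathbf P).\tag{4}$$
Both depend only on the spectrum of $\mathbf M$. An oracle who knows $\boldsymbol\Sigma$ and keeps the best of $e^r$ independent uniform subspaces begins to reach quality $\tau$ when $r$ passes $I_{\mathbf M}(\tau)$.

## III. Performance Analysis via Volumes of Level Sets

We first bound the performance of every private algorithm, and then construct one that meets the bound. After approximating the volume (3), we combine these results to obtain the sample complexity.

### A. A Bound for Every Private Algorithm

The first result is a form of the standard packing argument [15].

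**Proposition 1.** *Let $Q$ be a rotation-invariant law on $\mathbb R^d$, at total variation distance $\rho$ from the law of $\boldsymbol\Lambda^{1/2}\mathbf z_1$. If $\mathbf V$ is Haar distributed, then under either criterion every ε-private algorithm satisfies*
$$\mathbb P\big(u_{\mathbf M}(\widehat{\mathbf P})\ge\tau\big)\le\big(1+\rho(e^\epsilon-1)\big)^n e^{-I_{\mathbf M}(\tau)}\le e^{\epsilon n-I_{\mathbf M}(\tau)}.\tag{5}$$

*Proof.* Fix $\mathbf V$, and let $F(\mathbf X)$ be the success probability on input $\mathbf X$. As a function of one column, $F$ satisfies $\sup F-\inf F\le(e^\epsilon-1)\inf F$. Its mean over that column is therefore at most $1+\rho(e^\epsilon-1)$ times its mean under $Q$. Replace the columns one at a time. Under $Q^n$ the output is independent of $\mathbf V$, so its success probability, averaged over $\mathbf V$, equals $e^{-I_{\mathbf M}(\tau)}$. ∎

### B. An Algorithm that Attains the Bound

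In this subsection $(\mathcal G,\mu)$ may be any probability space. Fix $0<\gamma\le1/10$ and put
$$g=\gamma^2\epsilon n/8,\qquad \Delta=\gamma^3/20,\qquad K=(20\gamma^{-3}+1)(8\gamma^{-2}+1).$$
Assume that $n$ and an integer $b$ satisfy
$$1\le b\le\gamma n,\qquad \binom nb\le e^{g},\qquad e^{-g}\le\gamma.\tag{6}$$
A *batch* is a $b$-element subset $B$ of $\{1,\dots,n\}$. Each batch supplies a non-private *rating* $u_B:\mathcal G\to[0,1]$, which is a measurable function of $\mathbf P$ and of the columns in $B$.

Consider pairs $(t,r)$, where $t\in[0,1]$ is a multiple of $\Delta$ and $r\in[0,(1-5\gamma)\epsilon n]$ is a multiple of $g$. There are at most $K$ pairs. For each pair we make three definitions.

- A batch $B$ *approves* $\mathbf P$ if $u_B(\mathbf P)\ge t$ and $\mu\{u_B\ge t\}\le e^{-r}$.
- The *score* $a(\mathbf X,\mathbf P)$ is the largest size of a set $T\subseteq\{1,\dots,n\}$ such that every batch contained in $T$ approves $\mathbf P$.
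- The function $h$ on $[0,n]$ is continuous with three linear pieces. It vanishes on $[0,\gamma n]$, reaches $\max(r-2g,0)$ at $(1-\gamma)n$, and has slope $\gamma\epsilon$ afterwards.

These give the probability density
$$p_{t,r}(\mathbf P)=\frac{e^{h(a(\mathbf X,\mathbf P))}}{Z_{t,r}(\mathbf X)},\qquad Z_{t,r}(\mathbf X)=\int e^{h(a(\mathbf X,\mathbf P))}\,d\mu(\mathbf P)\ge1.\tag{7}$$

**Algorithm.** For every pair, add independent Laplace noise of scale $2K$ to $\log Z_{t,r}(\mathbf X)$. A pair *passes* if the result is at least $2g$. Choose a passing pair with the largest $t$, breaking ties by $r$, and draw $\widehat{\mathbf P}$ from (7). If no pair passes, draw $\widehat{\mathbf P}$ from $\mu$.

**Proposition 2.** *The algorithm is ε-private. Moreover, let $\mathbf X$ be such that all the ratings $u_B$ are uniformly within $\Delta$ of one measurable function $u:\mathcal G\to[0,1]$. If*
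$$\mu\{u\ge\tau\}\ge e^{-(1-5\gamma)\epsilon n},$$
*then $u(\widehat{\mathbf P})\ge\tau-\gamma$ with probability at least $1-(K+1)e^{-g/(2K)}$.*

*Proof of privacy.* Fix a pair. Each batch approves a set of measure at most $e^{-r}$, and a point with score above $\gamma n\ge b$ is approved by some batch. Hence, for every data matrix,
$$\mu\{a>\gamma n\}\le\binom nb e^{-r}\le e^{g-r}.\tag{8}$$

Let $\mathbf X$ and $\tilde{\mathbf X}$ differ in column $i$, with scores $a,\tilde a$ and normalizers $Z,\tilde Z$. Removing $i$ from an optimal set $T$ shows that $|a-\tilde a|\le1$. The middle slope of $h$ is at most $(1-5\gamma)\epsilon/(1-2\gamma)\le(1-3\gamma)\epsilon$, and so are the other two slopes. Thus
$$|h(\tilde a)-h(a)|\le(1-3\gamma)\epsilon.\tag{9}$$

Suppose that $h(\tilde a)>h(a)+\gamma\epsilon$ at a point $\mathbf P$. Then $r>2g$, $\tilde a=a+1$, and the interval $(a,\tilde a)$ meets the middle piece. So $\gamma n<\tilde a<(1-\gamma)n+1$. At such a point,
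$$e^{h(\tilde a)}-e^{h(a)}\le\epsilon e^{h(\tilde a)}\le\epsilon e^{r-2g+\gamma\epsilon}.$$
By (8) for $\tilde{\mathbf X}$, these points have measure at most $e^{g-r}$. Using $Z\ge1$ and (6), we obtain
$$\tilde Z\le e^{\gamma\epsilon}\big(Z+\epsilon e^{-g}\big)\le e^{2\gamma\epsilon}Z.\tag{10}$$
By symmetry, $\log Z$ has sensitivity at most $2\gamma\epsilon$.

The Laplace releases are therefore jointly $\gamma\epsilon$-private [2]. By (9) and (10), the final draw is $(1-\gamma)\epsilon$-private for each fixed pair. Composition gives ε-privacy.

*Proof of accuracy.* We may assume $\tau>\gamma$. Write $I(t)=-\log\mu\{u\ge t\}$. Let $t_0$ be the largest multiple of $\Delta$ with $t_0+\Delta\le\tau$, and put $t_j=t_0-2j\Delta$ for $0\le j\le\lfloor8/\gamma^2\rfloor$. The increments $I(t_j+\Delta)-I(t_j-\Delta)$ sum to at most $I(\tau)<8g/\gamma^2$. Hence some $t=t_j$ satisfies
$$I(t+\Delta)-I(t-\Delta)\le g,\qquad t-\Delta\ge\tau-(16\gamma^{-2}+3)\Delta\ge\tau-\gamma.\tag{11}$$

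Let $r$ be the largest multiple of $g$ not exceeding $I(t-\Delta)$. Then $(t,r)$ is one of our pairs. For every batch,
$$\{u\ge t+\Delta\}\subseteq\{u_B\ge t\}\subseteq\{u\ge t-\Delta\},$$
and the last set has measure at most $e^{-r}$. So every point of the first set has score $n$. That set has measure at least $e^{-r-2g}$, and $h(n)\ge r+6g$. It follows that $Z_{t,r}\ge e^{4g}$.

Except with probability $Ke^{-g/(2K)}$, all the noise variables are smaller than $g$ in absolute value. Then $(t,r)$ passes, and the chosen pair $(t^*,r^*)$ has $t^*\ge t$ and $Z_{t^*,r^*}\ge e^g$. Points with score at most $\gamma n$ have weight one, so they are drawn with probability at most $e^{-g}$. Any other point is approved by some batch, and therefore has $u\ge t^*-\Delta\ge\tau-\gamma$. ∎

The usual analysis of the exponential mechanism charges the normalizer as much as the numerator. Here the steep piece of $h$ carries almost no mass on any data set, so the normalizer costs only $2\gamma\epsilon$.

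### C. Approximating the Volume

In this subsection $\mathbf M$ is any symmetric matrix with $w>0$, its ordered eigenvalues are denoted $\lambda_i$, and $I=I_{\mathbf M}$. Define
$$J(\tau)=\sup_{\beta\ge0}\left\{\beta(\phi_{\rm L}+\tau w)-\log{}_1F_1\!\left(\tfrac k2,\tfrac d2,\beta\mathbf M\right)\right\}.\tag{12}$$
Let $G=\prod_{i\le k<j}(\lambda_i-\lambda_j)^{1/N}$ be the geometric mean of the gaps, and let
$$\psi(\alpha)=\frac12\left(1+\frac{\alpha\log\alpha}{1-\alpha}+\frac{(1-\alpha)\log(1-\alpha)}{\alpha}\right).$$

**Lemma 1.** *Let $R=m\log(ed)$ and $0\le\tau\le\tau_1<1$.*

*(a) We have $I(\tau_1)\le I(\tau)+\frac N2\log\frac{1-\tau}{1-\tau_1}+R$.*

*(b) We have $0\le I(\tau)-J(\tau)\le R+\log\big(1+\frac{N}{2(1-\tau)}\big)$.*

*(c) If*
$$(1-\tau)\,w\left(k^{-1/2}+(d-k)^{-1/2}\right)^2\le\lambda_k-\lambda_{k+1},\tag{13}$$
*then, with an absolute implied constant,*
$$I(\tau)=\frac N2\left(\log\frac{NG}{d(1-\tau)w}+\psi\Big(\frac kd\Big)\right)+O(R).\tag{14}$$

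*(d) If $\tau\ge\bar\tau=\int u_{\mathbf M}\,d\mu$, then $I(\tau)\ge\dfrac{(d-2)w^2(\tau-\bar\tau)^2}{96\,m(\lambda_1-\lambda_d)^2}$.*

*Proof.* We first compare $\mu$ with Lebesgue measure on a convex body. Work in an eigenbasis of $\mathbf M$. Every $\mathbf P$ has an orthonormal basis with upper block $(\mathbf I-\mathbf Y'\mathbf Y)^{1/2}$ and lower block $\mathbf Y\in\mathbb R^{(d-k)\times k}$, and $\mathbf Y$ is almost surely unique. Index the rows of $\mathbf Y$ by $j>k$. Its singular values are the sines of the principal angles $\vartheta_1,\dots,\vartheta_m$, and
$$E:=\phi_{\rm U}-\operatorname{tr}(\mathbf{MP})=\sum_{i\le k<j}(\lambda_i-\lambda_j)Y_{ji}^2=\sum_{l=1}^m c_l\sin^2\vartheta_l.\tag{15}$$
Each $c_l$ is the difference of the Rayleigh quotients of the two diagonal blocks of $\mathbf M$ at a pair of singular vectors. In particular, $c_l\ge\lambda_k-\lambda_{k+1}\ge0$.

The matrix $\mathbf Y$ is the lower block of a uniform $d\times k$ frame, multiplied by the transposed orthogonal polar factor of the upper block. That factor is independent of the lower block, whose law is right-invariant. So $\mathbf Y$ has the law of the lower block, which by [19, Ch. 7] has density
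$$c_0\det(\mathbf I-\mathbf Y'\mathbf Y)^{-1/2}\ \text{ on }\|\mathbf Y\|<1,\qquad c_0=\pi^{-N/2}\prod_{j=1}^m\frac{\Gamma((d-m+j)/2)}{\Gamma(j/2)}.\tag{16}$$
In singular value coordinates, the angles are independent of the singular vectors and have density proportional to
$$\prod_l\sin^{d-2m}\vartheta_l\prod_{l<l'}\big|\sin(\vartheta_l-\vartheta_{l'})\big|\sin(\vartheta_l+\vartheta_{l'}).$$

Multiply all the angles by $\zeta=1-1/d$. This does not increase $E$. Since $\sin\zeta x\ge\zeta\sin x$ on $[0,\pi]$, it multiplies measures by at least $\zeta^{m(d-2m)+m(m-1)+m}=\zeta^N\ge e^{-m}$. On the image, every $\cos\vartheta_l\ge1/d$, so the determinant factor in (16) is at most $d^m$. That factor is also at least one everywhere. Therefore
$$v(y)\le\mu\{E\le y\}\le e^Rv(y),\qquad v(y):=c_0\operatorname{vol}\{\mathbf Y:\|\mathbf Y\|<1,\ E\le y\}.\tag{17}$$
Note that $\{u_{\mathbf M}\ge\tau\}=\{E\le y_0\}$, where $y_0=(1-\tau)w$.

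(a) Rescaling $\mathbf Y$ shows that $v(y)/y^{N/2}$ is nonincreasing. The claim follows from (17).

(b) Markov's inequality gives $J\le I$. For the other direction, the set $\{(\mathbf Y,y):\|\mathbf Y\|<1,\ E\le y\}$ is convex, so $\log v$ is concave by the Brunn–Minkowski inequality. Let $\beta$ be its right derivative at $y_0$. The monotonicity used in (a) gives $0\le\beta\le N/(2y_0)$. By (17) and concavity, $\mu\{E\le y\}\le e^{R-I(\tau)+\beta(y-y_0)}$. Since $0\le E\le w$,
$$\int e^{-\beta E}d\mu=e^{-\beta w}+\int_0^w\beta e^{-\beta y}\mu\{E\le y\}\,dy\le(1+\beta w)\,e^{R-I(\tau)-\beta y_0}.$$
Using this $\beta$ in (12) proves the claim.

(c) Without the constraint $\|\mathbf Y\|<1$, the body in (17) is an ellipsoid, and $v(y_0)$ becomes
$$v_0=\frac{c_0\,(\pi y_0/G)^{N/2}}{\Gamma(N/2+1)}.$$
A uniform point of the ellipsoid has entries $Y_{ji}=\sqrt{y_0/(\lambda_i-\lambda_j)}\,\xi_{ji}$, where $\boldsymbol\xi$ is uniform in the Frobenius unit ball. The quantity $\mathbb E\|\mathbf Y\|$ is convex and even in each coefficient. It can therefore only grow when all the coefficients are replaced by the largest.

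A standard Gaussian $(d-k)\times k$ matrix has mean operator norm at most $\sqrt k+\sqrt{d-k}$ and mean Frobenius norm at least $N/\sqrt{N+1}$. Also $\mathbb E\|\boldsymbol\xi\|_{\rm F}=N/(N+1)$. Separating radius and direction gives
$$\mathbb E\|\boldsymbol\xi\|\le\frac{\sqrt k+\sqrt{d-k}}{\sqrt{N+1}}.$$
So (13) implies $\mathbb E\|\mathbf Y\|\le\sqrt{N/(N+1)}$, and Markov's inequality gives $v_0/(2N+2)\le v(y_0)\le v_0$. Hence $I(\tau)=-\log v_0+O(R)$.

Finally, put $F(x)=\frac{x^2}4\left(\log\frac x2-\frac32\right)$. Stirling's formula gives
$$\log(c_0\pi^{N/2})=F(d)-F(k)-F(d-k)+O(R),$$
$$\log\Gamma(N/2+1)=\tfrac N2\left(\log\tfrac N2-1\right)+O(R).$$
Substituting these yields (14).

(d) The difference $\mathbf P-\tilde{\mathbf P}$ of two elements of $\mathcal G$ has trace zero and at most $m$ positive eigenvalues. Hence
$$|\operatorname{tr}\mathbf M(\mathbf P-\tilde{\mathbf P})|\le(\lambda_1-\lambda_d)\sqrt m\,\|\mathbf P-\tilde{\mathbf P}\|_{\rm F}.$$
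The map $\mathbf O\mapsto u_{\mathbf M}(\mathbf{OPO}')$ is thus Lipschitz on $SO(d)$ with constant $L=2\sqrt m(\lambda_1-\lambda_d)/w$. Such a function exceeds its mean by $x$ with probability at most $e^{-(d-2)x^2/(24L^2)}$ [20, Th. 5.17]. ∎

When $\mathbf M$ is a projector, the level sets are Grassmannian balls. Volume asymptotics of the type (14) are known in that case from coding theory [21] and quantum transport [22].

### D. Exact Sample Complexity of Private PCA

It remains to show that the batches agree. Given ε and γ, choose $\kappa\in(0,\gamma]$ with $\kappa\log(e/\kappa)\le\gamma^2\epsilon/8$, and set $b=\lfloor\kappa n\rfloor$. Since $\binom nb\le(e/\kappa)^{\kappa n}$, condition (6) holds for all large $n$. Let
$$\mathbf A_B=\frac1b\sum_{i\in B}\mathbf x_i\mathbf x_i',\qquad s=\Big(\sum_{i=1}^m\lambda_i^2\Big)^{1/2},$$
where the $\lambda_i$ are again the eigenvalues of $\boldsymbol\Sigma$. Below, $c$ and $C$ denote positive constants that depend only on ε, γ and the law of the entries of $\mathbf z_i$.

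**Lemma 2.** *Let $b\ge1$. With probability at least $1-2e^{-n}$, all batches $B$ and all $\mathbf P,\tilde{\mathbf P}\in\mathcal G$ satisfy*
$$\big|\operatorname{tr}(\mathbf A_B-\boldsymbol\Sigma)(\mathbf P-\tilde{\mathbf P})\big|\le\nu:=Cs\,(1+md/n).\tag{18}$$

*Proof.* For $\mathbf U\in\mathbb R^{d\times m}$, put $q(\mathbf U)=\operatorname{tr}\mathbf U'(\mathbf A_B-\boldsymbol\Sigma)\mathbf U$. Let $q^*$ be the maximum of $|q|$ on $\|\mathbf U\|\le1$. Passing to complementary projectors if $k>d/2$, we see that the left side of (18) is at most $2q^*$.

By polarization, the bilinear form of $q$ has norm at most $2q^*$. Hence $q^*$ is at most twice the maximum of $|q|$ over a $1/8$-net of the unit ball. Such a net exists with at most $17^{md}$ points.

For $\mathbf H=\mathbf{UU}'$ we have $\operatorname{tr}(\mathbf H\boldsymbol\Sigma\mathbf H\boldsymbol\Sigma)\le\operatorname{tr}(\mathbf H^2\boldsymbol\Sigma^2)\le s^2$. So $q(\mathbf U)$ is a centered quadratic form in independent sub-Gaussian variables, whose matrix has Frobenius norm at most $s/\sqrt b$ and operator norm at most $s/b$. The Hanson–Wright inequality [23] gives
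$$\mathbb P\Big(|q(\mathbf U)|>Cs\big(\sqrt{x/b}+x/b\big)\Big)\le2e^{-x}.$$
Take $x=2n+md\log17$, and sum over the net and the at most $2^n$ batches. ∎

Define the *spread* of the spectrum for the two criteria by
$$\sigma_{\boldsymbol\Sigma}=\sum_{i=1}^m(\lambda_i-\lambda_{d+1-i}),\qquad \sigma_{\mathbf P_k}=m(\lambda_k-\lambda_{k+1}).$$
The first is the range $w$ of $\boldsymbol\Sigma$. We can now state the finite-sample counterpart of Proposition 1.

**Theorem 1.** *Fix $\epsilon>0$, $0<\gamma\le1/10$ and one of the two criteria. For all $n,d,k$ there is an ε-private algorithm, given no information about $\boldsymbol\Sigma$ or τ, with the following property. Whenever*
$$\sigma_{\mathbf M}\ge Cs\,(1+md/n)\qquad\text{and}\qquad I_{\mathbf M}(\tau)\le(1-5\gamma)\epsilon n,\tag{19}$$
*its output satisfies $\mathbb P\big(u_{\mathbf M}(\widehat{\mathbf P})\ge\tau-\gamma\big)\ge1-Ce^{-cn}$.*

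*Proof.* For the finitely many $n$ at which (6) fails, draw from $\mu$ and enlarge $C$. Otherwise, by Proposition 2, it suffices to find ratings that are within $\Delta$ of $u_{\mathbf M}$ on the event (18).

For $\mathbf M=\boldsymbol\Sigma$, take $u_B=u_{\mathbf A_B}$. The numerator in (2) equals $\max_{\tilde{\mathbf P}}\operatorname{tr}\mathbf M(\mathbf P-\tilde{\mathbf P})$, and the denominator is its maximum over $\mathbf P$. Each changes by at most $\nu$ when $\boldsymbol\Sigma$ is replaced by $\mathbf A_B$. Hence $|u_B-u_{\boldsymbol\Sigma}|\le2\nu/\sigma_{\boldsymbol\Sigma}$.

For $\mathbf M=\mathbf P_k$, take $u_B=u_{\boldsymbol\Pi_B}$, where $\boldsymbol\Pi_B$ is a measurably chosen top-$k$ projector of $\mathbf A_B$. Let $\vartheta_l$ be its principal angles with $\mathbf P_k$. By (15) and the optimality of $\boldsymbol\Pi_B$,
$$(\lambda_k-\lambda_{k+1})\sum_l\sin^2\vartheta_l\le\operatorname{tr}\boldsymbol\Sigma(\mathbf P_k-\boldsymbol\Pi_B)\le\operatorname{tr}(\mathbf A_B-\boldsymbol\Sigma)(\boldsymbol\Pi_B-\mathbf P_k)\le\nu.$$
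The nonzero eigenvalues of $\boldsymbol\Pi_B-\mathbf P_k$ are among the numbers $\pm\sin\vartheta_l$. Therefore
$$|u_B-u_{\mathbf P_k}|\le\frac1m\sum_l\sin\vartheta_l\le\sqrt{\nu/\sigma_{\mathbf P_k}}.\tag{20}$$
Both errors are at most $\Delta$ if the constant in (19) is large enough. ∎

For the asymptotic statement, fix $\epsilon>0$ and $\tau,\eta\in(0,1)$. We say that a sequence $(d,k,\boldsymbol\Lambda)$ is in the regime $\mathfrak R$ if
$$\sigma_{\mathbf M}/s\to\infty\qquad\text{and}\qquad\liminf I_{\mathbf M}(\tau)/N>0.$$

The first condition forces $m\to\infty$, because $\sigma_{\mathbf M}\le s\sqrt m$. It holds for both criteria when $(\lambda_k-\lambda_{k+1})/\lambda_1\gg m^{-1/2}$. For captured variance it needs no gap at $k$.

The second condition says that the target is not too easy. For subspace recovery $\bar\tau=m/d$, so by Lemma 1(d) it holds whenever $\tau>\limsup m/d$. That is, τ need only beat a random guess. For captured variance, it holds whenever $\tau-\bar\tau$ and $w/(m(\lambda_1-\lambda_d))$ are bounded below by positive constants.

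The following is the main result of this paper.

**Theorem 2.** *In the regime $\mathfrak R$, under either criterion,*
$$n_{\mathbf M}(\tau,\eta)\sim\frac{I_{\mathbf M}(\tau)}{\epsilon}\sim\frac1\epsilon\sup_{\beta\ge0}\left\{\beta(\phi_{\rm L}+\tau w)-\log{}_1F_1\!\left(\tfrac k2,\tfrac d2,\beta\mathbf M\right)\right\},\tag{21}$$
*where $\sim$ means that the ratio tends to one. If $\mathbf M$ also satisfies (13), then*
$$n_{\mathbf M}(\tau,\eta)\sim\frac{k(d-k)}{2\epsilon}\left(\log\frac{k(d-k)\,G}{d(1-\tau)w}+\psi\Big(\frac kd\Big)\right).\tag{22}$$
*Here $\phi_{\rm L}$, $w$ and $G$ are computed from the spectrum of $\mathbf M$.*

*Proof.* Proposition 1 gives $\epsilon\,n_{\mathbf M}\ge I_{\mathbf M}(\tau)+\log(1-\eta)$.

For the upper bound, fix a small $\gamma<1-\tau$ and take
$$n=\left\lceil\frac{I_{\mathbf M}(\tau+\gamma)}{(1-5\gamma)\epsilon}\right\rceil.\tag{23}$$
Since $N\ge md/2$, the ratio $md/n$ stays bounded. So (19) eventually holds at level $\tau+\gamma$, and Theorem 1 gives a $(\tau,\eta)$-close algorithm. By Lemma 1(a) and $R=o(N)$,
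$$\limsup\frac{\epsilon\,n_{\mathbf M}}{I_{\mathbf M}(\tau)}\le\frac1{1-5\gamma}\left(1+\log\frac{1-\tau}{1-\tau-\gamma}\cdot\limsup\frac{N}{2I_{\mathbf M}(\tau)}\right).$$
Letting $\gamma\to0$ proves the first equivalence. The others follow from Lemma 1(b) and (c). ∎

The threshold does not depend on η. With a fixed fraction fewer samples, every private algorithm has exponentially small worst-case success probability, by (5). With a fixed fraction more, our algorithm fails with exponentially small probability.

For $\mathbf M=\mathbf P_k$ the eigenvalues of $\boldsymbol\Sigma$ do not appear in (21). Putting $\alpha=m/d$, formula (22) reads
$$n_{\mathbf P_k}(\tau,\eta)\sim\frac{k(d-k)}{2\epsilon}\left(\log\frac{1-\alpha}{1-\tau}+\psi(\alpha)\right)\quad\text{if}\quad 1-\tau\le\frac{1-\alpha}{(\sqrt\alpha+\sqrt{1-\alpha})^2}.\tag{24}$$

Some condition on the spread is unavoidable. In the spiked model we can identify it exactly, including for bounded $k$.

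**Corollary 1.** *Let the data be Gaussian with $\boldsymbol\Sigma=\mathbf I+\theta\mathbf P_k$. Let $d\to\infty$, with $1\le k\le d/2$ and $\theta>0$ depending arbitrarily on $d$, and suppose $\tau>\limsup k/d$. Then*
$$n_{\mathbf P_k}(\tau,\eta)\sim I_{\mathbf P_k}(\tau)/\epsilon\qquad\text{if and only if}\qquad k\theta^2\to\infty.$$

*Proof.* By Lemma 1(d), $\liminf I_{\mathbf P_k}(\tau)/N>0$. By passing to subsequences, it suffices to consider three cases.

*The product $k\theta^2$ is bounded.* The relative entropy of $\mathcal N(0,\boldsymbol\Sigma)$ with respect to $Q=\mathcal N(0,\mathbf I)$ is $\frac k2(\theta-\log(1+\theta))\le k\theta^2/4$. The Bretagnolle–Huber inequality gives $\rho\le1-\frac12e^{-k\theta^2/4}$. By (5), $\liminf\epsilon\,n_{\mathbf P_k}/I_{\mathbf P_k}(\tau)>1$.

*Both $k\theta^2$ and $k$ diverge.* Then $s/\sigma_{\mathbf P_k}=(1+\theta)/(\theta\sqrt k)\to0$, and Theorem 2 applies.

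*The rank $k$ is fixed and $\theta\to\infty$.* Take $n$ as in (23), so that $d/b$ is bounded. Let $\mathbf W=b^{-1}\sum_{i\in B}\mathbf z_i\mathbf z_i'$, with leading $k\times k$ block $\mathbf W_{11}$. There are constants $c_1,C_1>0$, independent of $d$ and θ, such that with probability tending to one every batch satisfies
$$\|\mathbf W\|\le C_1,\qquad \mathbf W_{11}\succeq c_1\mathbf I.$$
The first bound follows from $\mathbb P(\sqrt{b\|\mathbf W\|}>\sqrt b+\sqrt d+x)\le e^{-x^2/2}$. For the second, each diagonal entry of $(b\mathbf W_{11})^{-1}$ is distributed as $1/\chi^2_j$ with $j=b-k+1$, and $\mathbb P(\chi_j^2\le xj)\le(ex)^{j/2}$. In both cases, suitable constants allow a union bound over $2^n$ batches.

Now write $\boldsymbol\Pi_B$ in the coordinates $\mathbf Y$ of Lemma 1. Expanding the trace in blocks gives
$$0\ge\operatorname{tr}\mathbf A_B(\mathbf P_k-\boldsymbol\Pi_B)\ge(1+\theta)c_1\|\mathbf Y\|_{\rm F}^2-3kC_1\sqrt{1+\theta}.$$
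The principal angles thus tend to zero uniformly in $B$. By the first inequality in (20), Proposition 2 applies, and the proof finishes as in Theorem 2. ∎

## IV. Numerical Values and Discussions

Table I evaluates (24). For example, when $k=d/2$, recovering 90% of the principal subspace takes asymptotically $0.708\,k(d-k)/\epsilon$ samples.

**Table I.** Limit of $\epsilon\,n_{\mathbf P_k}(\tau,\eta)/(k(d-k))$.

| | $\tau=0.75$ | $\tau=0.9$ | $\tau=0.99$ |
|---|---|---|---|
| $k/d\to0$ | 0.693 | 1.151 | 2.303 |
| $k/d=0.1$ | 0.589 | 1.048 | 2.199 |
| $k/d=0.5$ | 0.250 | 0.708 | 1.859 |

These values are the same whether the leading eigenvalues exceed the others by one percent or by a factor of one thousand. Signal strength affects only how large $k$ must be for the limit to apply. By contrast, the bounds for worst-case data in [3] scale with the inverse eigengap. For captured variance, (22) supports the suggestion in [1] that the whole spectrum matters. At high accuracy it enters through $G/w$, the geometric mean of the $k(d-k)$ gaps relative to the range.

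We can also measure how far the Bingham algorithm of [1], [3] is from optimal. Let $\mathbf A$ be the sample second moment matrix after the columns have been brought into the unit ball. The density of its output with respect to $\mu$ is at most $e^{n\epsilon\phi_{\rm U}(\mathbf A)/2}$. Given the data, its success probability is therefore at most
$$\exp\big(n\epsilon\,\phi_{\rm U}(\mathbf A)/2-I_{\mathbf M}(\tau)\big).$$
Since $\phi_{\rm U}(\mathbf A)\le1$, it needs asymptotically at least twice the optimal number of samples throughout $\mathfrak R$. When the eigenvalues of $\mathbf A$ are comparable, $\phi_{\rm U}(\mathbf A)=O(k/d)$, and the factor is at least of order $d/k$.

Two questions remain open. Our algorithm inspects exponentially many batches, and we do not know whether (21) can be attained in polynomial time. Also, when $k\theta^2$ stays bounded, Corollary 1 shows that the sample complexity exceeds the volume bound, but it does not give the exact value.

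## V. Conclusion

We determined the sample complexity of ε-private PCA on random data for a growing number of principal components. It equals the logarithm of the inverse volume of the acceptable subspaces, divided by ε, and it is attained without knowledge of the spectrum. The proof combines a selection algorithm whose normalizer is nearly insensitive to the data with a comparison between the Grassmannian and a convex body. The selection algorithm is not specific to PCA, and applies whenever all small batches of the data give nearly the same rating to each candidate output.
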